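\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Limits of Drift Analysis of Hitting Probability: How Many Fitness Levels Are Needed for the (1+1) EA on BinVal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Drift analysis of hitting probability bounds the hitting time of an elitist evolutionary algorithm by a linear function whose coefficients are computed from a fitness level partition. If all fitness values are distinct, one level per state gives the exact mean hitting time. This paper determines what is lost with fewer levels for the (1+1) EA on BinVal, with mutation rate $1/n$ and uniform initialization, where the true time is $\Theta(n\log n)$. We optimize over all partitions with at most $K$ non-optimal levels, $n\le K\le 2^n$, and over all coefficients that satisfy the drift conditions. The best linear upper bound is $\Theta(n\log n+n\log(2^n/K))$. It is still quadratic with $2^{0.99n}$ levels and becomes tight only with $2^n/n^{O(1)}$ levels. If any drift function that is constant on levels is allowed, the best upper bound is $\Theta(n\log n+n^2/\log(2K/n))$. The best lower bound is $\Theta(n\log\log K)$ for both kinds of drift function, and also for the subset fitness level method. Finally, on a linear function with repeated weights, both kinds of upper bound are $\Omega(n^2)$ for every partition. These limits concern bounds certified by drift conditions at every state, not hitting probabilities obtained by other arguments.
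\end{abstract}

\begin{IEEEkeywords}
evolutionary algorithms, fitness levels, hitting probability, drift analysis, linear functions
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{itness} levels simplify the analysis of an elitist evolutionary algorithm (EA) by replacing its exponentially many states with a short list of levels $(S_0,\ldots,S_K)$. For an EA that starts in $S_k$, He and Zhou \cite{he2024drift} bounded the mean hitting time from below and above by the linear functions
\begin{equation}
\label{equ:Linear}
\sum_{\ell=1}^{k}\frac{c_{k,\ell}}{p^{\max}_\ell}
\qquad\text{and}\qquad
\sum_{\ell=1}^{k}\frac{c_{k,\ell}}{p^{\min}_\ell}.
\end{equation}
Here $p^{\max}_\ell$ and $p^{\min}_\ell$ are the largest and smallest probabilities of leaving $S_\ell$, and each bound has its own coefficients. He, Chong and Yao \cite{he2025estimation} identified $c_{k,\ell}$ as a bound on the probability of hitting $S_\ell$. Their drift analysis of hitting probability certifies the coefficients by drift conditions and yields explicit formulas for them.

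The accuracy of this method depends on the partition. When all fitness values are distinct, making every state a level gives the exact answer, but simplifies nothing. The research question of this paper is how accurate the method can be with a given number of levels, if both the partition and the coefficients are chosen optimally.

We answer the question up to constant factors for the (1+1) EA on BinVal, whose mean hitting time is $\Theta(n\log n)$ \cite{droste2002analysis}. BinVal has no local optima other than the global one and no two states of equal fitness, so it appears to be a favorable case. Table~\ref{tab:Results} lists the three main results.

\begin{table}[ht]
\caption{Best bounds for the (1+1) EA on BinVal with at most $K$ non-optimal levels ($n\le K\le 2^n$, uniform initialization)}
\label{tab:Results}
\centering
\begin{tabular}{lcc}
\toprule
type of bound & order of the best bound & tight iff $K\ge$\\
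\midrule
linear upper & $n\log n+n\log(2^n/K)$ & $2^n/n^{O(1)}$\\[2pt]
metric upper & $n\log n+n^2/\log(2K/n)$ & $2^{\Omega(n/\log n)}$\\[2pt]
lower (all three types) & $n\log\log K$ & $2^{n^{\Omega(1)}}$\\
\bottomrule
\end{tabular}
\end{table}

First, every linear upper bound whose coefficients satisfy the drift conditions is $\Omega(n^2)$, unless it uses $2^{n-o(n)}$ levels. The order $n^2$ is already achieved with $n$ levels and the trivial coefficients $c_{k,\ell}=1$. A tight bound requires, up to a polynomial factor, as many levels as there are states.

Secondly, we determine how much is gained by giving up the linear form. A metric bound may use any drift function that is constant on each level. Such functions save a factor of order $\log(2K/n)$, and no more, until the true hitting time is reached.

Thirdly, no linear, metric or subset lower bound exceeds $O(n\log\log K)$, and linear lower bounds attain this order. With polynomially many levels, drift analysis of hitting probability therefore leaves a gap from $O(n\log\log n)$ to $\Omega(n^2)$.

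Section~\ref{sec:Work} discusses earlier work, and Section~\ref{sec:Preliminary} fixes the notation. Sections~\ref{sec:Linear}, \ref{sec:Metric} and \ref{sec:Lower} prove the three results. Section~\ref{sec:Extensions} treats a fixed initial state and a linear function with repeated weights. Section~\ref{sec:Conclusions} gives the conclusions.

\section{Related Work}
\label{sec:Work}
The fitness level method of Wegener \cite{wegener2003methods} gives the bound $O(n^2)$ for the (1+1) EA on linear functions. Sudholt \cite{sudholt2013new} refined the method by viscosities, and Doerr and K\"otzing \cite{doerr2024lower} refined it by visit probabilities. He and Zhou \cite{he2024drift} characterized the tightest metric bounds for a given partition and derived the linear bounds \eqref{equ:Linear} from them. The coefficients in \cite{he2025estimation}, including those based on paths, satisfy the drift conditions stated below or are dominated by coefficients that do.

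Two limitations of the framework are known. Lower bound coefficients that do not depend on $k$ can be too small on landscapes with shortcuts \cite{he2024drift}. Closest to this paper, He, Chong and Yao \cite{he2023fast} showed that the linear lower bound is loose on knapsack instances where states of equal fitness behave differently. They proposed the subset fitness level method as a remedy, and reported that looseness usually affects the lower bound rather than the upper bound. Neither work optimizes over partitions of a given size. Our results on BinVal do so. They do not rely on equal fitness values, and they also cover upper bounds and the subset method.

The bound $\Theta(n\log n)$ for linear functions with nonzero weights is due to Droste, Jansen and Wegener \cite{droste2002analysis}. Later proofs use multiplicative drift \cite{doerr2012multiplicative,witt2013tight} with potentials that are not monotone in the fitness. Section~\ref{sec:Metric} borrows geometric weights, and conditioning on the most significant flipped bit, from these proofs. The time $\Theta(n\log w)$ needed to optimize the $w$ leading bits of BinVal is also known \cite{witt2013tight,kotzing2026anytime}. A different limit of drift analysis appears in \cite{doerr2012nonexistence}: for larger mutation rates, no single potential that is linear in the bits works for all linear functions.

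\section{Preliminaries}
\label{sec:Preliminary}
This section defines the Markov chain, the bounds under study and two basic tools. Throughout, $n$ is sufficiently large, $n\le K\le 2^n$, and $\log$ has base $2$. Constants in asymptotic notation depend on neither $n$ nor $K$.

\subsection{The Markov Chain for BinVal}
The (1+1) EA flips each bit independently with probability $1/n$ and accepts the offspring if it is not worse. Except in Section~\ref{sec:Repeated}, it maximizes $\mathrm{BinVal}(x)=\sum_{i=0}^{n-1}2^ix_i$.

We represent $x$ by the state $X=2^n-1-\mathrm{BinVal}(x)$, so the optimum is $X=0$. The binary digits of $X$ are $X(i)=1-x_i$. Bit $i$ is \emph{wrong} if $X(i)=1$ and \emph{correct} otherwise, and $|X|$ is the number of wrong bits. The chain is
\begin{equation}
\label{equ:Step}
X^{[t+1]}=\min\{X^{[t]},\,X^{[t]}\oplus M^{[t]}\},
\end{equation}
where the bits of the masks $M^{[t]}$ are independent and equal $1$ with probability $1/n$. The state changes exactly when the most significant flipped bit is wrong.

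We write $p(X,A)$ and $h(X,A)$ for the transition and hitting probabilities from $X$ to a set $A$, and $m(X)$ for the mean hitting time of the optimum. It is known that $m(X)=O(n\log n)$ for all $X$, and that $\E\,m(X^{[0]})=\Theta(n\log n)$ for uniform $X^{[0]}$ \cite{droste2002analysis,doerr2012multiplicative}. The drift of a function $d$ is $\Delta d(X)=d(X)-\sum_Yp(X,Y)d(Y)$.

\subsection{Linear, Metric and Subset Bounds}
A fitness level partition consists of the optimal set $S_0$ and further levels $S_1,S_2,\ldots$, where every state of a level is strictly better than every state of the next. For BinVal, $S_0=\{0\}$ and the levels are consecutive intervals of integers. The phrase ``with $K$ levels'' means with at most $K$ non-optimal levels.

Let $S_{[0,k-1]}=S_0\cup\cdots\cup S_{k-1}$. Then $p^{\min}_k$ and $p^{\max}_k$ are the extreme values of $p(X,S_{[0,k-1]})$ over $X\in S_k$. For $X\in S_k$ and $j<k$, let $r(X,S_j)=p(X,S_j)/p(X,S_{[0,k-1]})$.

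\begin{definition}[\cite{he2024drift,he2025estimation,he2023fast}]
Let $d\ge0$ be a function that vanishes on the optimal set.

(1) It is a \emph{linear upper bound} if it equals the second sum in \eqref{equ:Linear} on each $S_k$, where $c_{\ell,\ell}=1$ and, for $k>\ell$,
\begin{equation}
\label{equ:UpperCondition}
c_{k,\ell}\ge\max_{X\in S_k}\sum_{j=\ell}^{k-1}r(X,S_j)\,c_{j,\ell}.
\end{equation}
It is a \emph{linear lower bound} if it equals the first sum, where $c_{\ell,\ell}=1$ and, for $k>\ell$,
\begin{equation}
\label{equ:LowerCondition}
0\le c_{k,\ell}\le\min_{X\in S_k}\sum_{j=\ell}^{k-1}r(X,S_j)\,c_{j,\ell}.
\end{equation}

(2) It is a \emph{metric upper (lower) bound} if it is constant on each level and $\Delta d\ge1$ ($\Delta d\le1$) at all non-optimal states.

(3) It is a \emph{subset lower bound} if there is a set $S'$ of non-optimal states, partitioned into fitness levels, such that $d$ is constant on each of these levels, $d=0$ outside $S'$, and $\Delta d\le1$ on $S'$.
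\end{definition}

Conditions \eqref{equ:UpperCondition} and \eqref{equ:LowerCondition} are the drift conditions of \cite[Theorem 3]{he2025estimation}. For a linear upper bound, put $g_\ell(X)=c_{k,\ell}/p^{\min}_\ell$ if $X\in S_k$ with $k\ge\ell$, and $g_\ell(X)=0$ otherwise. Then
\begin{equation}
\label{equ:Component}
d=\sum_{\ell\ge1} g_\ell,\qquad \Delta g_\ell(X)\ge\mathbf 1\{X\in S_\ell\}.
\end{equation}
Indeed, $\Delta g_\ell\ge0$ on $S_k$ is equivalent to \eqref{equ:UpperCondition} for $k>\ell$. On $S_\ell$ the drift is $p(X,S_{[0,\ell-1]})/p^{\min}_\ell\ge1$, and on better levels it is zero.

So every linear upper bound is a metric upper bound. In the same way, every linear lower bound is a metric lower bound, and hence a subset lower bound. A subset lower bound has $\Delta d\le0$ outside $S'$. It therefore satisfies $\Delta d\le1$ everywhere, and $d\le m$ by the additive drift theorem \cite{he2001drift}.

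For each type, the \emph{best bound with $K$ levels} is the best value of $\E\,d(X^{[0]})$ over all partitions with $K$ levels and all functions $d$ of that type. The initial state is uniform unless stated otherwise.

\subsection{Relocation within Fitness Levels}
A \emph{relocated process} runs the EA, but before each generation it may replace its state by another state of the same level. The choice may depend on the past and on auxiliary randomness, but not on the present or future masks. The next proposition is the usual reading of such inequalities for controlled Markov chains \cite{puterman1994markov}. It holds for any fitness function.

\begin{proposition}
\label{pro:Relocation}
Consider a relocated process started at $X$.

(1) For a linear upper bound, the mean number of generations spent in $S_\ell$, $\ell\ge1$, is at most $g_\ell(X)$.

(2) For a metric upper bound, the mean hitting time of the optimum is at most $d(X)$.
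\end{proposition}

\begin{IEEEproof}
Let $Z^{[t]}$ be the process. Relocation does not change $g_\ell$, so \eqref{equ:Component} gives $\Pr(Z^{[t]}\in S_\ell)\le\E\,g_\ell(Z^{[t]})-\E\,g_\ell(Z^{[t+1]})$. Sum over $t$ and use $g_\ell\ge0$. The same argument applied to $d$ proves (2).
\end{IEEEproof}

In part (1), a different process may be chosen for each level. This freedom will separate linear bounds from metric bounds.

\subsection{Blocks}
For $0\le s\le n$, the \emph{$s$-block} $Q_s(X)$ is the interval of the $2^s$ states that agree with $X$ at all positions $i\ge s$. The map $X\mapsto\lfloor X/2^s\rfloor$ commutes with both $\min$ and $\oplus$. Thus \eqref{equ:Step} has the \emph{prefix property}: the new bits at positions $\ge s$ depend only on the old bits and the mask bits at positions $\ge s$.

A block is \emph{pure} if it lies inside one level, and \emph{mixed} otherwise. Let $\rho(X)$ be the largest $s$ such that $Q_s(X)$ is pure. Note that $\rho(0)=0$. Each mixed block contains the smallest state of some non-optimal level, so at most $K$ of the $s$-blocks are mixed. For uniform $X^{[0]}$,
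\begin{equation}
\label{equ:Rho}
\Pr(\rho(X^{[0]})<s)\le K2^{s-n}.
\end{equation}

\begin{proposition}
\label{pro:Prefix}
Suppose that every $s$-block other than $Q_s(0)$ is a level. For these levels $S_\ell$, the coefficients $c_{k,\ell}=h(X,S_\ell)$, $X\in S_k$, satisfy \eqref{equ:UpperCondition} and \eqref{equ:LowerCondition}. Their terms in either sum in \eqref{equ:Linear} add up to the mean time until all bits at positions $\ge s$ are correct.
\end{proposition}

\begin{IEEEproof}
By the prefix property, $Q_s(X^{[t]})$ is a Markov chain. Hence $h(X,S_\ell)$ depends only on $Q_s(X)$, and $p^{\min}_\ell=p^{\max}_\ell$. Conditioning on the first step out of $S_k$ gives $c_{k,\ell}=\sum_{j=\ell}^{k-1}r(X,S_j)c_{j,\ell}$ for all $X\in S_k$. Finally, $h(X,S_\ell)/p^{\min}_\ell$ is the mean time spent in $S_\ell$.
\end{IEEEproof}

\section{Limits of Linear Upper Bounds}
\label{sec:Linear}
This section shows that a linear upper bound pays $\Omega(n)$ for each bit that the initial level leaves undetermined.

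\subsection{The Shuffled Process}
Fix a partition and an initial state $X$. Let $B^{[0]},B^{[1]},\ldots$ be independent uniform bit strings. The \emph{shuffled process} starts at $Z^{[0]}=X$. At time $t$, it replaces the bits of $Z^{[t]}$ at positions below $\rho(Z^{[t]})$ by those of $B^{[t]}$. It then applies \eqref{equ:Step} with the mask $M^{[t]}$ to obtain $Z^{[t+1]}$. This is a relocated process.

Let $\F_s$ be the $\sigma$-algebra generated by the bits at positions $\ge s$ of all $M^{[t]}$ and $B^{[t]}$, $t\ge0$. Bit $i$ is replaced at time $t$ exactly when $Q_{i+1}(Z^{[t]})$ is pure, which depends only on higher bits. By the prefix property and induction on $t$, the whole sequence $(Q_s(Z^{[t]}))_{t\ge0}$ is $\F_s$-measurable.

\begin{definition}
Let $D=\lfloor n/10\rfloor$. A pair $(t,s)$ is \emph{fresh} if $Q_s(Z^{[t]})$ is mixed, but $Q_s(Z^{[t']})$ is pure for some $t'\ge0$ with $t-D\le t'<t$.
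\end{definition}

The event that $(t,s)$ is fresh belongs to $\F_s$. Each generation reaches $0$ with probability at least $n^{-n}$, and no pair is fresh more than $D$ generations after $0$ is reached. So the mean number of fresh pairs is finite.

For $1\le s\le\rho(X)$, the block $Q_s(Z^{[t]})$ is initially pure and eventually always mixed. The $D$ generations after the last time it is pure give fresh pairs. Therefore
\begin{equation}
\label{equ:FreshCount}
\#\{t:(t,s)\text{ is fresh}\}\ge D,\qquad 1\le s\le\rho(X).
\end{equation}

At a fresh pair, the low bits are still close to uniform.

\begin{lemma}
\label{lem:Fresh}
Let $j\le s$, and let $R$ be a $j$-block determined by $\F_s$. On the event that $(t,s)$ is fresh,
\[
\Pr(Z^{[t]}\in R\mid\F_s)\le(3/5)^{s-j}.
\]
\end{lemma}

\begin{IEEEproof}
Fix $i<s$ and condition on $\F_{i+1}$. This determines the last time $\sigma<t$ at which bit $i$ was replaced. A sub-block of a pure block is pure, so freshness gives $\sigma\ge t-D$.

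The bit $Z^{[t]}(i)$ equals the fair bit $B^{[\sigma]}(i)$ unless one of $M^{[\sigma]},\ldots,M^{[t-1]}$ flips position $i$. Each value of $Z^{[t]}(i)$ thus has conditional probability at most $1/2+D/n\le3/5$. The bits of $Z^{[t]}$ above $i$ are $\F_{i+1}$-measurable. Applying the estimate successively to $i=j,\ldots,s-1$ proves the claim.
\end{IEEEproof}

\subsection{A Bound for Every Partition}
Intuitively, a partition faces a dilemma. If it reveals the undetermined bits slowly, the shuffled process takes a long time. If it reveals many bits at once, a relocated process can set them in advance and aim at any one of the resulting levels. The linear bound then pays for all these levels. The following theorem makes this rigorous.

\begin{theorem}
\label{the:LinearPointwise}
Given any fitness level partition for BinVal, every linear upper bound satisfies, for every state $X$,
\[
d(X)\ge\frac{1}{26}\left\lfloor\frac n{10}\right\rfloor(\rho(X)-3).
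\]
\end{theorem}

\begin{IEEEproof}
Run the shuffled process from $X$, and let $F$ be the mean number of fresh pairs with $s\ge4$. By \eqref{equ:FreshCount}, $F\ge D(\rho(X)-3)$. We divide these pairs into three classes.

1) \emph{The block $Q_{s-3}(Z^{[t]})$ is pure.} Then $1\le s-3\le\rho(Z^{[t]})<s$. So $Z^{[t]}\ne0$, and each $t$ occurs with at most three values of $s$. By Proposition~\ref{pro:Relocation}(2), the mean number of such pairs is at most $3d(X)$.

2) \emph{The block $Q_{s-3}(Z^{[t]})$ is mixed, and $Z^{[t]}$ lies in the first or the last level that meets $Q_s(Z^{[t]})$.} Then $Q_{s-3}(Z^{[t]})$ contains the largest state of that first level or the smallest state of that last level. It is therefore one of two blocks determined by $\F_s$. By Lemma~\ref{lem:Fresh}, the mean number of such pairs is at most $2(3/5)^3F\le F/2$.

3) \emph{All remaining pairs.} Here $Z^{[t]}$ lies in a level $S_\ell$ with $\ell\ge1$ that is contained in $Q_s(Z^{[t]})$.

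Fix $\ell\ge1$ and $s$ such that $S_\ell$ is contained in an $s$-block $Q$. Define the integer $\lambda\le s$ by $2^\lambda\le|S_\ell|<2^{\lambda+1}$. Let $q$ be the mean number of times $t$ at which $(t,s)$ is fresh and $Z^{[t]}\in Q$. Let $F_{\ell,s}$ be the mean number of these times at which also $Z^{[t]}\in S_\ell$. The interval $S_\ell$ meets at most three $\lambda$-blocks, so Lemma~\ref{lem:Fresh} gives
\begin{equation}
\label{equ:Shuffled}
F_{\ell,s}\le3\,(3/5)^{s-\lambda}q.
\end{equation}

Next we construct a process $W$ that aims at $S_\ell$. The interval $S_\ell$ contains a block $Q_\kappa(V)$ with $\kappa=\max\{\lambda-1,0\}$. The process $W$ starts at $X$ and uses the same masks and strings as $Z$.
\begin{itemize}
\item If $Q_s(W^{[t]})$ is pure, it copies the bits at positions $s,\ldots,\rho(W^{[t]})-1$ from $B^{[t]}$, and the bits below $s$ from $V$.
\item If $Q_s(W^{[t]})$ is mixed, it does not relocate.
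\end{itemize}
This is a relocated process. At positions $\ge s$ it follows the same rule as $Z$, so $Q_s(W^{[t]})=Q_s(Z^{[t]})$ for all $t$.

Condition on $\F_s$, and suppose that $(t,s)$ is fresh and $Z^{[t]}\in Q$. The last time before $t$ at which $W$ copied from $V$ is then determined, and it is at least $t-D$. If no mask since that time has flipped a position in $\{\kappa,\ldots,s-1\}$, then $W^{[t]}\in Q_\kappa(V)\subseteq S_\ell$. This has conditional probability at least
\[
(1-1/n)^{D(s-\kappa)}\ge(9/10)^{s-\lambda+1}.
\]
Summing over $t$ and applying Proposition~\ref{pro:Relocation}(1) to $W$, we get
\begin{equation}
\label{equ:Aimed}
g_\ell(X)\ge(9/10)^{s-\lambda+1}q.
\end{equation}

By \eqref{equ:Shuffled} and \eqref{equ:Aimed}, $F_{\ell,s}\le\frac{10}{3}(2/3)^{s-\lambda}g_\ell(X)$. The sum over $s\ge\lambda$ is at most $10g_\ell(X)$. By \eqref{equ:Component}, the mean number of pairs in the third class is at most $10d(X)$.

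The three classes together give $F\le13d(X)+F/2$. Since $F$ is finite, $d(X)\ge F/26$.
\end{IEEEproof}

\subsection{The Best Linear Upper Bound}
\begin{theorem}
\label{the:Linear}
For the (1+1) EA on BinVal with uniform initialization and $n\le K\le2^n$, the best linear upper bound with $K$ levels is
\[
\Theta\bigl(n\log n+n\log(2^n/K)\bigr).
\]
\end{theorem}

\begin{IEEEproof}
First we bound every linear upper bound from below. By \eqref{equ:Rho},
\[
\E\,\rho(X^{[0]})\ge\sum_{s=1}^{\lfloor n-\log K\rfloor}(1-K2^{s-n})\ge n-\log K-3.
\]
Theorem~\ref{the:LinearPointwise} gives $\E\,d(X^{[0]})\ge D(n-\log K-6)/26$. Also, $\E\,d(X^{[0]})\ge\E\,m(X^{[0]})=\Omega(n\log n)$.

Second, we construct a matching bound. Take every $s$-block other than $Q_s(0)$ as a level, with the coefficients of Proposition~\ref{pro:Prefix}. These levels contribute at most $m(X)=O(n\log n)$. Split $Q_s(0)\setminus\{0\}$ into the levels $[2^{j-1},2^j)$, $j=1,\ldots,s$, and give them the coefficient $1$. Each is left with probability at least $1/(en)$, so they contribute at most $ens$.

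There are $2^{n-s}-1+s$ non-optimal levels. Choose $s=n$ if $K<2n$, and $s=n-\lfloor\log K\rfloor+1$ otherwise. In both cases there are at most $K$ levels, and $s=O(1+n-\log K)$.
\end{IEEEproof}

The loss comes entirely from the drift condition \eqref{equ:UpperCondition}. With the $n$ levels $S_j=[2^{j-1},2^j)$, every state of $S_j$ leaves it with the same probability $p_j=\frac1n(1-\frac1n)^{n-j}$. Hence $m(X)=\sum_jh(X,S_j)/p_j$ exactly, as in \cite[Theorem 1]{he2025estimation}. The true hitting probabilities give the right answer with $n$ levels, whereas coefficients certified by \eqref{equ:UpperCondition} need $2^n/n^{O(1)}$ levels.

\section{Limits of Metric Upper Bounds}
\label{sec:Metric}
This section determines the best upper bound when the drift function need not be linear.

\subsection{A Bound for Every Partition}
Intuitively, a partition with $K$ levels can follow only $O(\log(2K/n))$ newly revealed bits at a time.

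\begin{theorem}
\label{the:MetricPointwise}
Given a fitness level partition for BinVal with $K\ge n$ levels, every metric upper bound satisfies $d(X)=\Omega(n^2/\log(2K/n))$ for every $X$ with $\rho(X)\ge n/4$.
\end{theorem}

\begin{IEEEproof}
Let $a$ be the least positive integer such that
\begin{equation}
\label{equ:ChoiceA}
(1+16aK/n)(3/5)^a\le1/2.
\end{equation}
Then $a=O(\log(2K/n))$. Since $X\ne0$, a specified bit must be flipped, so $d(X)\ge m(X)\ge n$. This settles the case $a>n/16$. Assume now that $a\le n/16$.

For $a<s\le n$, let $b_s\ge1$ be the largest number of mixed $(s-a)$-blocks inside one $s$-block. Mark the smallest state of each non-optimal level. Every mixed block contains a mark. So at least $b_s-1$ pairs of consecutive marks share an $s$-block but not an $(s-a)$-block. A given pair does so for at most $a$ values of $s$. Therefore $\sum_s(b_s-1)\le aK$.

Call $s$ \emph{good} if $a<s\le\rho(X)$ and $b_s\le1+16aK/n$. There are at least $n/4-n/16-n/16=n/8$ good values. Let $F$ be the mean number of fresh pairs $(t,s)$ with $s$ good. By \eqref{equ:FreshCount}, $F\ge Dn/8$.

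Among these pairs, those with $Q_{s-a}(Z^{[t]})$ pure have $Z^{[t]}\ne0$, and there are at most $a$ of them for each $t$. By Proposition~\ref{pro:Relocation}(2), their mean number is at most $a\,d(X)$. By Lemma~\ref{lem:Fresh} and \eqref{equ:ChoiceA}, the mean number of those with $Q_{s-a}(Z^{[t]})$ mixed is at most $F/2$. Hence $d(X)\ge F/(2a)\ge Dn/(16a)$.
\end{IEEEproof}

\subsection{A Matching Drift Function}
A weighted count of the wrong bits has multiplicative drift, but it depends on every bit. We cut the count off at a threshold equal to its own value. This preserves the drift and makes the result depend on only a few leading wrong bits.

\begin{theorem}
\label{the:Construction}
For every real $z\in[1,n/4]$, there is a metric upper bound for BinVal with at most $2ne^{2z}$ levels such that, for $X\ne0$,
\begin{equation}
\label{equ:Construction}
d(X)\le4en\bigl(1+\ln(2|X|)+n/z\bigr).
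\end{equation}
\end{theorem}

\begin{IEEEproof}
1) \emph{The potential.} Let $w_i=(1+1/z)^i$ and $u_i=\sum_{j<i}w_j=z(w_i-1)$. For $\phi\ge0$, let $w_i(\phi)$ be the length of $[u_i,u_{i+1})\cap[\phi,\infty)$, and put
\[
R(X,\phi)=\sum_{i=0}^{n-1}X(i)\,w_i(\phi).
\]
The function $\phi\mapsto R(X,\phi)-\phi$ is continuous and piecewise linear, with slopes $-1$ and $-2$. So it has a unique root $\Phi(X)$, which lies between $R(X,0)/2$ and $R(X,0)$. In particular, $\Phi(0)=0$ and
\begin{equation}
\label{equ:PhiRange}
1/2\le\Phi(X)\le|X|e^{n/z}\qquad\text{for }X\ne0.
\end{equation}

2) \emph{The levels.} Since $R(X,u_n)=0$, there is an index $j=j(X)<n$ with $u_j\le\Phi(X)<u_{j+1}$. The value $R(\cdot,\Phi(X))$ does not depend on the bits below $j$. Thus $\Phi$ and $j$ are constant on $Q_{j(X)}(X)$. These blocks are therefore equal or disjoint, and the block of $0$ is $\{0\}$. They form a fitness level partition.

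Fix $j$. A state with $j(X)=j$ satisfies
\[
\sum_{i>j}X(i)w_i\le\Phi(X)<u_{j+1}<zw_{j+1}.
\]
So the set $A=\{i\ge0:X(j+1+i)=1\}$ satisfies $\sum_{i\in A}(1+i/z)<z$. The number of such sets is at most
\[
e^z\prod_{i\ge0}\bigl(1+e^{-1-i/z}\bigr)\le\exp\Bigl(z+\frac{z+1}{e}\Bigr)\le e^{2z},
\]
because each of them contributes at least $1$ when the left side is expanded. A level is determined by $j$, $X(j)$ and $A$. Hence there are at most $2ne^{2z}$ levels.

3) \emph{The drift.} Let $X\ne0$ and $\phi=\Phi(X)$, and let $Y$ be the next state. For a wrong bit $i$, condition on the event that $i$ is the most significant flipped position. This event has probability at least $1/(en)$.

Let $N$ be the sum of $w_j(\phi)$ over the flipped positions $j<i$. Then $\delta:=R(Y,\phi)-\phi\le N-w_i(\phi)$. The slopes in part 1) give
\[
\Phi(Y)-\phi\le\max\{\delta,\delta/2\}\le N-w_i(\phi)/2.
\]
Moreover, $\sum_{j<i}w_j(\phi)\le z\,w_i(\phi)$. Indeed, the left side is zero if $\phi>u_i$, and otherwise it is at most $u_i\le zw_i=zw_i(\phi)$. So $N$ has conditional mean at most $(z/n)w_i(\phi)\le w_i(\phi)/4$.

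Outside these disjoint events, $Y=X$. Summing over the wrong bits gives
\begin{equation}
\label{equ:PhiDrift}
\E[\phi-\Phi(Y)]\ge\frac{R(X,\phi)}{4en}=\frac{\phi}{4en}.
\end{equation}

As in multiplicative drift analysis \cite{doerr2012multiplicative}, put $d(0)=0$ and $d(X)=4en(1+\ln(2\Phi(X)))$ for $X\ne0$. Then
\[
d(X)-d(Y)\ge4en\,(1-\Phi(Y)/\phi).
\]
For $Y\ne0$ this follows from $\ln v\le v-1$, and for $Y=0$ from $\phi\ge1/2$. So \eqref{equ:PhiDrift} gives $\Delta d(X)\ge1$, and \eqref{equ:PhiRange} gives \eqref{equ:Construction}.
\end{IEEEproof}

\begin{corollary}
\label{cor:Metric}
For the (1+1) EA on BinVal with uniform initialization and $n\le K\le2^n$, the best metric upper bound with $K$ levels is
\[
\Theta\Bigl(n\log n+\frac{n^2}{\log(2K/n)}\Bigr).
\]
\end{corollary}

\begin{IEEEproof}
Every upper bound is $\Omega(n\log n)$, and this term dominates if $K>2^{n/2}$. If $K\le2^{n/2}$, then $\rho(X^{[0]})\ge n/4$ with probability $1-o(1)$ by \eqref{equ:Rho}, and Theorem~\ref{the:MetricPointwise} applies.

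Conversely, if $K\ge2e^2n$, apply Theorem~\ref{the:Construction} with $z=\min\{n/4,\frac12\ln(K/(2n))\}$. If $K<2e^2n$, the $n$ levels $[2^{j-1},2^j)$ give the bound $en^2$.
\end{IEEEproof}

With $K=2^{\lceil n/\log n\rceil}$ levels, the best metric upper bound is tight, while the best linear upper bound is too large by a factor $\Theta(n/\log n)$.

\section{Limits of Lower Bounds}
\label{sec:Lower}
This section shows that the three types of lower bound have the same strength on BinVal, up to constant factors.

\subsection{Spreading from a Fixed State}
\begin{lemma}
\label{lem:Spread}
Let the EA start at a state with at least $w$ wrong bits at positions $\ge s$, and let $n\le t\le2n$. For any family of at most $K$ $s$-blocks, the probability that $X^{[t]}$ lies in one of them is at most $K(63/64)^w+e^{-\Omega(n)}$.
\end{lemma}

\begin{IEEEproof}
Let $A$ be the event that at least $n/4$ of the first $n$ masks are zero. A mask is zero with probability at least $1/3$, so $\Pr(A)\ge1-e^{-\Omega(n)}$ by the Chernoff bound. Let $A_i\supseteq A$ be the event that at least $n/4$ of the first $n$ masks flip no position above $i$.

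Take an initially wrong bit $i\ge s$. Condition on all mask bits above $i$, and suppose that $A_i$ holds. Bit $i$ is wrong at time $t$ if it is never flipped, which has probability $(1-1/n)^t\ge1/16$. It is correct at time $t$ if it is flipped exactly once, by a mask that flips nothing above $i$. This has probability at least $\frac n4\cdot\frac1n\cdot\frac1{16}=\frac1{64}$. So each value of $X^{[t]}(i)$ has conditional probability at most $63/64$.

The conditioning determines the higher bits of $X^{[t]}$ and the events $A_j$, $j\ge i$. Applying the estimate to $w$ wrong bits in increasing order of position gives $\Pr(X^{[t]}\in Q\text{ and }A)\le(63/64)^w$ for each $s$-block $Q$. A union bound completes the proof.
\end{IEEEproof}

\subsection{The Best Lower Bound}
Intuitively, $K$ levels distinguish only about $\log K$ leading wrong bits. A relocated process can correct all the others for free. If the subset $S'$ forbids this, the process can instead move to the boundary of $S'$ and leave it within $O(n)$ generations.

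\begin{theorem}
\label{the:Lower}
Consider the (1+1) EA on BinVal, and let $n\le K\le2^n$.

(1) Every subset lower bound with $K$ levels satisfies $\max_Xd(X)=O(n\log\log K)$.

(2) There is a linear lower bound with $K$ levels such that $\E\,d(X^{[0]})=\Omega(n\log\log K)$ for uniform $X^{[0]}$.
\end{theorem}

\begin{IEEEproof}
(1) Put $H(v)=4en(6+\ln(1+v))$. Theorem~\ref{the:Construction} with $z=n/4$ shows that, for every state $Y$,
\begin{equation}
\label{equ:FewWrong}
d(Y)\le m(Y)\le H(|Y|).
\end{equation}
Let $w=O(\log K)$ be the least integer with $K(63/64)^w\le1/200$. Let $X$ maximize $d$. If $|X|\le w$, the claim follows from \eqref{equ:FewWrong}. Otherwise, choose $s$ such that $X$ has exactly $w$ wrong bits at positions $\ge s$.

Mark the smallest state of each level of $S'$. If an $s$-block contains no mark, then its states in $S'$ belong to a single level, so $d$ is constant on them.

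Let $X^{[t]}$ be the EA started at $X$. Define a process $Y^{[t]}$ with the same start and the same masks. At each time $t=n,\ldots,2n-1$, it takes the following actions before the mutation.
\begin{itemize}
\item If $Y^{[t]}\notin S'$, it stops.
\item Otherwise, if $Q_s(Y^{[t]})$ contains no mark, it moves to the smallest state of $S'\cap Q_s(Y^{[t]})$. It stops there if that state has no wrong bit below $s$.
\end{itemize}
At time $2n$ the process stops in any case. We say that it \emph{fails} if it stops at time $2n$ in a state of $S'$. Until it stops, $Q_s(Y^{[t]})=Q_s(X^{[t]})$ by the prefix property.

First, we bound the probability of failure. By Lemma~\ref{lem:Spread}, for each $t\in[n,2n)$ the block $Q_s(X^{[t]})$ contains a mark with probability at most $1/100$. By Markov's inequality, with probability at least $0.98$ it contains no mark at $n/2$ or more of these times.

Suppose that the process continues at such a time. With probability at least $1/(en)$, the next mask flips one wrong bit below $s$ and nothing else. The result is a smaller state of the same block, so it lies outside $S'$, and the process stops without failing. Therefore
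\[
\Pr(\text{failure})\le0.02+\Bigl(1-\frac1{en}\Bigr)^{n/2}\le0.02+e^{-1/(2e)}<0.9.
\]

Second, we bound $d$ at the final state $Y^*$. Let $N$ be the number of its wrong bits at positions $\ge s$. If the process does not fail, then $Y^*\notin S'$ or $|Y^*|=N$. In both cases $d(Y^*)\le H(N)$.

A generation changes the bits at positions $\ge s$ only if its most significant flip corrects one of them. Given that flip, fewer than one further bit is flipped on average. So the number of wrong bits at these positions is a supermartingale, and $\E N\le w$. Since $H$ is increasing and concave, $\E H(N)\le H(w)$.

The moves inside blocks preserve $d$, and $\Delta d\le1$ everywhere. Hence
\[
d(X)\le2n+\E\,d(Y^*)\le2n+0.9\,d(X)+H(w).
\]
This gives $d(X)\le20n+10H(w)=O(n\log\log K)$.

(2) Let $w=\lfloor\log K\rfloor$ and $s=n-w$. Take every $s$-block other than $Q_s(0)$ as a level, with the coefficients of Proposition~\ref{pro:Prefix}. If $s>0$, let $S_1=Q_s(0)\setminus\{0\}$ and $c_{k,1}=0$ for $k>1$. This uses at most $2^w\le K$ levels. The bound is at least the mean time until the $w$ leading bits are correct.

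That time is $\Omega(n\log w)$ by the usual coupon collector argument \cite{droste2002analysis,kotzing2026anytime}. Each of these bits, independently, is initially wrong and not flipped by the first $\lfloor(n-1)\ln w\rfloor$ masks with probability at least $1/(2w)$. So some bit is still wrong at that time with probability at least $1-e^{-1/2}$.
\end{IEEEproof}

\section{Two Extensions}
\label{sec:Extensions}
This section considers the initialization used in \cite{he2025estimation} and the effect of equal fitness values.

\subsection{Starting from the Empty Knapsack}
BinVal is a knapsack instance in which all items fit. The empty knapsack $x=(0,\ldots,0)$ is the state $X=2^n-1$.

\begin{corollary}
Let the (1+1) EA on BinVal start from the empty knapsack.

(1) For $n\le K\le2^{n/100}$, the best linear upper bound with $K$ levels is $\Theta(n^2)$.

(2) For $n\le K\le2^n$, the best metric upper bound and the best lower bounds have the orders given in Table~\ref{tab:Results}.
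\end{corollary}

\begin{IEEEproof}
Every upper bound has nonnegative drift, so $d(X)\ge\E\,d(X^{[n]})$. Apply Lemma~\ref{lem:Spread} to the mixed $s$-blocks, with $s=\lceil n/4\rceil$ and $w=n-s$. For $K\le2^{n/100}$, it shows that $\rho(X^{[n]})\ge n/4$ with probability $1-o(1)$. Theorems~\ref{the:LinearPointwise} and \ref{the:MetricPointwise} then apply to $X^{[n]}$.

The coupon collector argument also holds for the empty knapsack. It gives the statement of Theorem~\ref{the:Lower}(2), and it gives $m(X)=\Omega(n\log n)$, which dominates $n^2/\log(2K/n)$ for $K>2^{n/100}$. The constructed upper bounds and Theorem~\ref{the:Lower}(1) hold for every initial state.
\end{IEEEproof}

\subsection{A Linear Function with Repeated Weights}
\label{sec:Repeated}
On BinVal, enough levels always give a tight bound. This fails when each weight occurs twice. For even $n$, let
\[
f(x)=\sum_{i=0}^{n/2-1}2^i\,(x_{2i}+x_{2i+1}).
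\]
The mean hitting time is again $\Theta(n\log n)$ \cite{droste2002analysis}.

\begin{theorem}
\label{the:Repeated}
For the (1+1) EA on $f$ with uniform initialization, every metric upper bound on every fitness level partition satisfies $\E\,d(X^{[0]})=\Omega(n^2)$.
\end{theorem}

\begin{IEEEproof}
Let $G\ge1$ be the gap between the optimal and the current fitness, and let $2^k\le G+1<2^{k+1}$. We relocate to a solution with the same gap, which must belong to the same level. Its zero bits at even positions are $x_0,x_2,\ldots,x_{2k-2}$. Its zero bits at odd positions represent the remainder $G-(2^k-1)<2^k$.

Let $G'$ be the gap after one generation. Let $J$ be the length of the initial run of flipped bits in the list $x_{2k-2},x_{2k-4},\ldots,x_0$. Then $G'+1\ge2^{k-1-J}$ and $\E J\le1/(n-1)$. Also, $0\le G-G'$ and $\E[G-G']\le G/n$. Therefore
\[
\ln\frac{G+1}{G'+1}\le
\begin{cases}
(G-G')/2^{k-1}&\text{if }J=0,\\
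(J+2)\ln2\le3J\ln2&\text{if }J\ge1.
\end{cases}
\]
The mean of the left side is at most $4/n+3\ln2/(n-1)\le7/n$.

By the additive drift theorem, the relocated process needs at least $(n/7)\ln(G+1)$ generations on average. The initial gap is at least $2^{n/2-1}$ with probability at least $1/2$. Proposition~\ref{pro:Relocation}(2) completes the proof.
\end{IEEEproof}

\section{Conclusions}
\label{sec:Conclusions}
This paper determines, up to constant factors, the best bounds that drift analysis with $K$ fitness levels gives for the (1+1) EA on BinVal, for $n\le K\le2^n$. Under uniform initialization, a tight linear upper bound needs $2^n/n^{O(1)}$ levels. A tight metric upper bound needs $2^{\Omega(n/\log n)}$ levels, and a tight lower bound needs $2^{n^{\Omega(1)}}$ levels, even with the subset method. Each limit is matched by a construction. No new formula for coefficients that satisfy the drift conditions can go beyond these limits.

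The results cover drift conditions imposed at every state of a partition ordered by fitness. They do not restrict arguments that use the distribution of the EA inside a level, such as the analysis of LeadingOnes in \cite{doerr2024lower}. Since the true hitting probabilities are exact on BinVal with $n$ levels, drift conditions that carry such distributional information are a natural direction for future research. The corresponding trade-offs for other linear functions and for population-based EAs remain open.

\end{document}
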